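# The Worst-Case Capacity of Morphological Associative Memories under Mixed Noise

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Morphological auto-associative memories store any number of patterns, but they fail on inputs that contain both erosive and dilative noise. The kernel method repairs this defect only for suitable patterns. We ask how well any morphological network can do when the patterns are arbitrary. Each pixel is independently eroded with probability at most $p$ and dilated with probability at most $p$, where $0<p<1/2$ is fixed. An output pixel counts as wrong unless it is restored exactly.

For any $k$ real-valued patterns of length $n$, we construct a three-layer morphological network of polynomial size that recalls all uncorrupted patterns perfectly. On corrupted patterns it leaves at most $(k-1)(c_p+1/n)$ wrong pixels in expectation, where $c_p=4p(1-p)/(1-2p)^2$. The constant is optimal as $n/k\to\infty$: for shifted cosine waves under salt-and-pepper noise, no morphological network of any depth or width does asymptotically better. The worst-case capacity at a small pixel error rate is therefore linear in $n$, although it is exponential for unrestricted recall rules.

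For binary patterns under random bit reversals, a morphological network can remove a fixed fraction of the noise from any polynomial number of patterns. For every fixed $\delta>0$, however, there are $n^{O(\log\log n)}$ well-separated patterns on which no increasing operator removes more than a fraction $\delta$ of it. Whether almost all the noise can be removed at every polynomial load is equivalent to an open problem on Ruzsa–Szemerédi graphs.

**Keywords.** *Associative memories, morphological neural networks, kernel method, storage capacity, mixed noise, induced matchings.*

## 2 Introduction

Morphological neural networks compute maxima and minima of sums where conventional networks compute sums of products. Ritter, Sussner, and Diaz de Leon used these operations to build the auto-associative memories $W_{XX}$ and $M_{XX}$ [11]. Both recall an arbitrary collection of uncorrupted real-valued patterns in one pass. For this reason their storage capacity is called unlimited, in contrast with the capacity of order $n/\log n$ of the Hopfield net [9]. The memory $W_{XX}$ tolerates erosive noise and $M_{XX}$ tolerates dilative noise. Neither tolerates a mixture of the two.

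The kernel method addresses mixed noise with two layers. The first maps the input to a sparse kernel vector, and the second maps the kernel vector to the output. Sussner [16] proved that the method succeeds for binary patterns with pairwise disjoint kernel vectors, none of which is contained in another pattern. The corrupted input must contain its own kernel vector and no other one. Later work treated dual kernels and gray-scale patterns [12, 17, 18]. Other proposals use median operations [15], reference filters [1], dendritic units [10], or noise masking [14, 19].

Two questions remain. Is there a morphological memory that handles mixed noise without any hypothesis on the patterns? How much of the unlimited capacity survives when noise has to be removed? The second question calls for a lower bound that holds for all architectures, and we know of no earlier bound of this kind on the worst-case number of wrong pixels.

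We answer both questions for real-valued patterns and independent noise of a fixed level $p<1/2$. All lower bounds concern specific pattern sets under salt-and-pepper noise.

- Two layers of polynomial width, if required to recall the uncorrupted patterns, can be defeated by $O(\log^3 n)$ binary patterns (Theorem 1).
- Three layers suffice for arbitrary patterns. The network uses one kernel for each ordered *pair* of patterns. Each additional pattern costs about $c_p=4p(1-p)/(1-2p)^2$ wrong pixels in expectation (Theorems 2 and 3).
- In the worst case, no depth or width improves this constant as $n/k\to\infty$ (Theorem 4). The capacity at pixel error rate $\varepsilon$ is asymptotic to $\varepsilon n/c_p$ as $\varepsilon\to0$ and $\varepsilon n\to\infty$. With $O(n)$ suitable gray-scale patterns, no morphological network does much better than returning its input (Theorem 5).
- For binary patterns, the same breakdown requires a superpolynomial number of patterns and occurs with $n^{O(\log\log n)}$ of them (Theorems 6 and 7). The smallest attainable error rate is bounded on both sides by the density of Ruzsa–Szemerédi graphs (Theorem 8).

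Several ingredients are borrowed. Pairwise tests and two-point lower bounds are standard in statistics [5]. Theorem 5(b) uses Behrend's sphere construction [4], and Yoshida [20] uses matchings of the same kind in monotonicity testing. The patterns of Theorem 6 are a periodic, multi-level variant of the construction of Fischer et al. [6]; see [3, 8] for other variants. The walk in the proof of Theorem 7 is related to an expansion argument of Fox, Huang, and Sudakov [7].

## 3 Computational Basis and Noise Model

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The max product and the min product of a matrix $A$ and a vector $\mathbf v$ are given by

$$(A\,\boxed{\vee}\,\mathbf v)_i=\bigvee_j(a_{ij}+v_j),\qquad (A\,\boxed{\wedge}\,\mathbf v)_i=\bigwedge_j(a_{ij}+v_j).$$

A *morphological network* is a finite composition of such layers, of arbitrary widths. An absent connection has weight $-\infty$ in a max layer and $+\infty$ in a min layer. Every unit has at least one connection. Each layer may receive an additional input fixed at $0$, which provides a bias.

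Every layer, and hence every morphological network $F$, satisfies

$$F(\mathbf u)_i-F(\mathbf v)_i\le 0\vee\bigvee_j(u_j-v_j).\tag{1}$$

In particular, $F$ is *increasing*: $\mathbf u\le\mathbf v$ implies $F(\mathbf u)\le F(\mathbf v)$. Our lower bounds for general networks use nothing beyond (1). They therefore also cover rank filters, convex combinations of networks, and limits of convergent recurrent networks.

The stored patterns are the columns $\mathbf x^1,\dots,\mathbf x^k$ of a matrix $X$, and repeated columns are allowed. Fix $0<p<1/2$. A random corrupted version $\tilde{\mathbf x}$ of $\mathbf x$ has *noise of level $p$* if its entries are independent and, for every $j$,

$$\Pr(\tilde x_j<x_j)\le p,\qquad \Pr(\tilde x_j>x_j)\le p.$$

In the first case pixel $j$ is *eroded*, and in the second case it is *dilated*. The size of the changes is unrestricted.

For patterns in $[0,1]^n$, *salt-and-pepper noise* sets each pixel to $0$ with probability $p$ and to $1$ with probability $p$. On binary patterns this reverses each bit with probability $p$. For this noise we define

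$$\operatorname{err}(F,X)=\frac1k\sum_{\gamma=1}^k\sum_{i=1}^n\Pr\big(F(\tilde{\mathbf x}^\gamma)_i\ne x_i^\gamma\big),\qquad E(n,k)=\sup_{X\in[0,1]^{n\times k}}\ \inf_F\ \operatorname{err}(F,X).$$

The infimum ranges over all morphological networks. The identity map has error $2pn$ for patterns in $(0,1)^n$ and error $pn$ for binary patterns.

Let $B_r$ be binomial with parameters $r$ and $p$. We set

$$e_r=\Pr(B_r>r/2)+\tfrac12\Pr(B_r=r/2),\qquad \lambda=2\sqrt{p(1-p)}<1,\qquad c_p=\frac{4p(1-p)}{(1-2p)^2}.$$

Thus $e_r$ is the probability that a majority vote among $r$ unreliable voters fails.

**Lemma 1** *The following statements hold.*

**(a)** $2e_r=\sum_{A\subseteq[r]}\big[p^{|A|}(1-p)^{r-|A|}\wedge(1-p)^{|A|}p^{r-|A|}\big]$.

**(b)** *The sequence $e_r$ is nonincreasing, $e_1=p$, and $e_{2s}=e_{2s-1}$ for $s\ge1$.*

**(c)** *Both $2e_r$ and $\Pr(B_r\ge r/2)$ are at most $\lambda^r$.*

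**(d)** $\sum_{r\ge1}2e_r=c_p$.

**Proof.** For (a), split the sum according to whether $|A|$ is greater than, equal to, or less than $r/2$.

Monotonicity follows from (a) and the inequality $[pa\wedge(1-p)b]+[(1-p)a\wedge pb]\le a\wedge b$. Discarding the last of $2s$ votes does not alter a strict majority, and it breaks a tie fairly. This proves (b).

For (c), each of the at most $2^r$ terms involved is at most $(p(1-p))^{r/2}$.

For (d), consider the random walk $2B_r-r$. Counting time $0$, its expected number of visits to an integer $h\ge0$ is $(p/(1-p))^h/(1-2p)$. Therefore

$$\sum_{r\ge1}e_r=\frac{p}{(1-2p)^2}+\frac12\Big(\frac1{1-2p}-1\Big)=\frac{c_p}{2}.$$

**Q.E.D.**

The next lemma shows what is possible without any restriction on the recall rule.

**Lemma 2** *For any $k$ real patterns and any integer $D\ge1$, there is a recall rule with the following property. Under noise of level $p$, with probability at least $1-k\lambda^D$, its output differs from the correct pattern in fewer than $D$ pixels.*

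**Proof.** Consider the pixels where $\mathbf x^\gamma$ and $\mathbf x^\xi$ differ. Say that $\gamma$ *beats* $\xi$ on an input $\mathbf v$ if $(v_j-x_j^\gamma)(x_j^\gamma-x_j^\xi)\ge0$ for more than half of these pixels. Two patterns cannot beat each other.

Output a pattern that beats every pattern at Hamming distance at least $D$ from it, if there is one. By Lemma 1(c), the correct pattern qualifies with probability at least $1-k\lambda^D$. In that event, no pattern at distance $D$ or more from it qualifies.

**Q.E.D.**

Taking $D=\lceil\ln(nk)/\ln(1/\lambda)\rceil$ leaves $O(\log(nk))$ wrong pixels in expectation. Hence an unrestricted rule handles exponentially many arbitrary patterns at any fixed pixel error rate.

## 4 A Limitation of the Kernel Method

The kernel method computes $W\,\boxed{\vee}\,(M\,\boxed{\wedge}\,\mathbf v)$. By the definition of a kernel, it recalls all uncorrupted patterns perfectly [16]. We first show that no choice of the two matrices gives a satisfactory memory for arbitrary patterns.

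**Theorem 1** *Let $N\ge2$, $s=\lceil 2\ln N/p\rceil$, and $k=\lceil6s^2\ln n\rceil$. There is a binary $n\times k$ matrix $X$ with the following property. If $F(\mathbf v)=W\,\boxed{\vee}\,(M\,\boxed{\wedge}\,\mathbf v)$ has at most $N$ hidden units and $F(\mathbf x^\gamma)=\mathbf x^\gamma$ for all $\gamma$, then*

$$\operatorname{err}(F,X)\ge(1-1/N)(1-2/s)\,pn.$$

**Proof.** Let each entry of $X$ be $0$ with probability $1/s$, independently. There are at most $n^s$ pairs $(i,K)$ with $K\subseteq[n]\setminus\{i\}$ and $|K|<s$. A given column is $0$ at $i$ and $1$ throughout $K$ with probability at least $s^{-1}(1-1/s)^{s-1}\ge1/(3s)$.

The probability that some pair has no such column is at most $n^se^{-k/(3s)}\le n^{-s}<1/2$. By Markov's inequality, we can therefore fix $X$ so that every pair has such a column and at most a fraction $2/s$ of the entries are $0$.

On binary inputs, the condition $F(\mathbf v)_i\ge1$ is a disjunction of at most $N$ conditions of the form "$v_j=1$ for all $j\in K$". (An output bias of $1$ or more is excluded, since some stored pattern is $0$ at $i$.) Perfect recall forces every such $K$ that avoids $i$ to have at least $s$ elements.

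Suppose that $x_i^\gamma=1$ and that this bit is reversed. Restoring it requires one of the sets $K$ that avoid $i$ to consist entirely of ones in $\tilde{\mathbf x}^\gamma$. The conditional probability of this event is at most $N(1-p)^s\le1/N$. Summing over the entries of $X$ that equal $1$ gives the result.

**Q.E.D.**

If $N$ is a fixed power of $n$, then $O(\log^3n)$ patterns leave almost all of the noise in place. The complementary patterns defeat the dual order of the two layers.

## 5 Pairwise Kernels

A kernel vector has to distinguish one pattern from all the others at once, and it has to survive the noise intact. We drop both requirements. Each ordered pair of patterns receives its own kernel, and only a majority of that kernel has to survive.

We allow hetero-association, with real keys $\mathbf x^\gamma\in\mathbb R^n$ and outputs $\mathbf y^\gamma\in\mathbb R^m$. Whenever $y_i^\gamma>y_i^\xi$, let

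$$r_i^{\gamma\xi}=\big|\{j:\ x_j^\gamma-x_j^\xi\ge y_i^\gamma-y_i^\xi\}\big|.\tag{2}$$

If one of these numbers is $0$, then by (1) no morphological network stores $(X,Y)$, even without noise. We therefore assume that all of them are positive. This is automatic when $Y=X$, because the set in (2) then contains $i$.

**Definition** *For each ordered pair $(\gamma,\xi)$, list the pixels in decreasing order of $x_j^\gamma-x_j^\xi$, breaking ties by index. Fix an odd number $L\ge1$. The* pairwise kernel *$K_i^{\gamma\xi}$ is the longest initial segment of this list whose length is odd and at most $r_i^{\gamma\xi}\wedge L$. We set*

$$\mu_i^{\gamma\xi}(\mathbf v)=\operatorname{median}\{v_j-x_j^\gamma:\ j\in K_i^{\gamma\xi}\},$$

$$F_L(\mathbf v)_i=\bigvee_{\gamma=1}^k\Big[y_i^\gamma+\Big(0\wedge\bigwedge_{\xi:\ y_i^\xi<y_i^\gamma}\mu_i^{\gamma\xi}(\mathbf v)\Big)\Big].\tag{3}$$

The median of $2s+1$ numbers is the minimum, over all subsets of size $s+1$, of the maximum on the subset. This minimum merges with the minimum in (3). Consequently

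$$F_L(\mathbf v)=W\,\boxed{\vee}\,\big(M\,\boxed{\wedge}\,(V\,\boxed{\vee}\,\mathbf v)\big)$$

for suitable matrices, with a bias in the middle layer. The three layers have at most $k^22^L$, $km$, and $m$ units. Adding an association creates new kernels and leaves the existing ones unchanged.

**Theorem 2** *Assume that all the numbers in (2) are positive. Let $\tilde{\mathbf x}$ be any corrupted version of $\mathbf x^\gamma$, and let $i\in[m]$. We have $F_L(\tilde{\mathbf x})_i=y_i^\gamma$ if the following two conditions hold.*

**(a)** *For every $\xi$ with $y_i^\xi<y_i^\gamma$, fewer than half of the pixels in $K_i^{\gamma\xi}$ are eroded.*

**(b)** *For every $\xi$ with $y_i^\xi>y_i^\gamma$, fewer than half of the pixels in $K_i^{\xi\gamma}$ are dilated.*

*In particular, $F_L(\mathbf x^\gamma)=\mathbf y^\gamma$ for all $\gamma$.*

**Proof.** By (a), every median in the term of (3) with index $\gamma$ is nonnegative. That term therefore equals $y_i^\gamma$. Every term with index $\xi$ and $y_i^\xi\le y_i^\gamma$ is at most $y_i^\gamma$.

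Now let $y_i^\xi>y_i^\gamma$. If $j\in K_i^{\xi\gamma}$ is not dilated, then

$$\tilde x_j-x_j^\xi\le x_j^\gamma-x_j^\xi\le y_i^\gamma-y_i^\xi.$$

By (b), this holds for a majority of the kernel, so $\mu_i^{\xi\gamma}(\tilde{\mathbf x})\le y_i^\gamma-y_i^\xi$. Hence the term with index $\xi$ is also at most $y_i^\gamma$.

**Q.E.D.**

Some pairwise kernels may be very small. In the auto-associative case, however, each pair of patterns gives small kernels to only a few output pixels. This observation leads to the main upper bound.

**Theorem 3** *Let $X$ be an arbitrary real $n\times k$ matrix and let $Y=X$. For every $\gamma$ and every noise of level $p$, the expected number of wrong pixels in $F_L(\tilde{\mathbf x}^\gamma)$ is at most*

$$(k-1)(c_p+ne_L).$$

*If $L\ge n$, it is at most $(k-1)c_p$. If $L$ is the least odd number with $L\ge2\ln n/\ln(1/\lambda)$, it is at most $(k-1)(c_p+1/n)$, and $F_L$ has $k^2n^{O(1)}$ units, where the exponent depends only on $p$.*

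**Proof.** By Lemma 1(b), the condition of Theorem 2 on a kernel $K_i^{\gamma\xi}$ fails with probability at most $e_{r\wedge L}$, where $r=r_i^{\gamma\xi}$. The same applies to $K_i^{\xi\gamma}$. Hence the expected number of wrong pixels is at most

$$\sum_{\xi\ne\gamma}\Big[\sum_{i:\ x_i^\gamma>x_i^\xi}e_{r_i^{\gamma\xi}\wedge L}+\sum_{i:\ x_i^\xi>x_i^\gamma}e_{r_i^{\xi\gamma}\wedge L}\Big].$$

Since $Y=X$, the number $r_i^{\gamma\xi}$ is at least the position of $i$ in the list for $(\gamma,\xi)$. Different pixels have different positions. Without the truncation at $L$, each inner sum is therefore at most $\sum_{r\ge1}e_r=c_p/2$.

The two inner sums have at most $n$ terms together. Truncation adds at most $e_L$ to each term, and it adds nothing if $L\ge n$. The last assertion follows from $e_L\le\lambda^L\le n^{-2}$ and $2^L=n^{O(1)}$.

**Q.E.D.**

For example, the noise level $p=0.15$ used in the illustration of [16] gives $c_p\approx1.04$. At this level, any ten patterns of any length can be recalled with fewer than $9.4$ wrong pixels in expectation. On the patterns of Theorem 1, with $N$ polynomial in $n$, the third layer reduces the error from order $n$ to $O(\log^3n)$.

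## 6 Conditions that Force Recall Errors

The bound of Theorem 3 is linear in $k$, while that of Lemma 2 is logarithmic. We now show that the difference is inherent in morphological computation. From here on, $Y=X$, the patterns lie in $[0,1]^n$, and the noise is salt-and-pepper noise.

A *conflict* is a triple $(\gamma,\xi,i)$ with $x_i^\gamma>x_i^\xi$. Its *rank* is $r_i^{\gamma\xi}$. A conflict is *simple* if $x_j^\gamma\le x_j^\xi$ for all $j\ne i$, in which case its rank is $1$. A family of conflicts is *disjoint* if no two members share the pair $(\gamma,i)$ and no two share the pair $(\xi,i)$.

**Lemma 3** *If $F$ satisfies (1) and $\mathcal C$ is a disjoint family of conflicts, then*

$$\operatorname{err}(F,X)\ge\frac2k\sum_{(\gamma,\xi,i)\in\mathcal C}e_{r_i^{\gamma\xi}}.$$

*If all conflicts in $\mathcal C$ are simple, it suffices that $F$ be increasing.*

**Proof.** Fix a conflict of rank $r$, and let $S$ be the set of $r$ pixels in (2). Let $A$ be the set of pixels in $S$ that the noise sets to $0$ in $\tilde{\mathbf x}^\gamma$. Let $A'$ be the set of pixels in $S$ that the noise does not set to $1$ in $\tilde{\mathbf x}^\xi$.

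These sets contain each element of $S$ independently, with probabilities $p$ and $1-p$ respectively. By Lemma 1(a), a maximal coupling of the two noises gives $A=A'$ with probability $2e_r$. Outside $S$, apply the same noise to both patterns.

Suppose that $A=A'$. For $j\in S$, either $\tilde x_j^\gamma=0$ or $\tilde x_j^\xi=1$, so $\tilde x_j^\gamma\le\tilde x_j^\xi$. For $j\notin S$, the difference $\tilde x_j^\gamma-\tilde x_j^\xi$ equals either $0$ or $x_j^\gamma-x_j^\xi$. Both values are less than $x_i^\gamma-x_i^\xi$. Thus (1) gives

$$F(\tilde{\mathbf x}^\gamma)_i-F(\tilde{\mathbf x}^\xi)_i<x_i^\gamma-x_i^\xi.$$

For a simple conflict we even have $\tilde{\mathbf x}^\gamma\le\tilde{\mathbf x}^\xi$, so this inequality holds for every increasing $F$. In either case,

$$\Pr\big(F(\tilde{\mathbf x}^\gamma)_i<x_i^\gamma\big)+\Pr\big(F(\tilde{\mathbf x}^\xi)_i>x_i^\xi\big)\ge2e_r.$$

Now sum over $\mathcal C$. An output cannot be both too low and too high, and disjointness ensures that no error of either kind is counted twice.

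**Q.E.D.**

To match Theorem 3, we need patterns for which the low-rank conflicts of all $k(k-1)$ ordered pairs are disjoint. The shifts of a cosine wave have this property.

**Theorem 4** *Let $k\ge2$ and $R=\lfloor n/(2k)\rfloor$. Define*

$$x_j^\gamma=\tfrac12+\tfrac12\cos\big(\theta_j-2\pi\gamma/k\big),\qquad \theta_j=1+2\pi j/n.$$

*Every morphological network satisfies $\operatorname{err}(F,X)\ge2(k-1)\sum_{r=1}^Re_r$. Consequently,*

$$(k-1)\Big(c_p-\frac{\lambda^{R+1}}{1-\lambda}\Big)\le E(n,k)\le(k-1)\,c_p.\tag{4}$$

**Proof.** Let $\xi\equiv\gamma+a\pmod k$ with $1\le a\le k-1$. Then

$$x_j^\gamma-x_j^\xi=\sin(\pi a/k)\cos(\theta_j-\psi_{\gamma\xi}),$$

where, modulo $2\pi$,

$$\psi_{\gamma\xi}=\frac{2\pi\gamma}k+\frac{\pi a}k-\frac\pi2=\frac{2\pi\xi}k-\frac{\pi a}k-\frac\pi2.$$

Consider the open arc of length $\pi/k$ centered at $\psi_{\gamma\xi}$. Since $\pi$ is irrational, no $\theta_j$ is an endpoint of the arc, and no two of the $\theta_j$ are equidistant from its center. The arc therefore contains at least $R$ of the angles $\theta_j$. For $r\le R$, the pixel whose angle is the $r$th closest to the center gives a conflict of rank exactly $r$.

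The first expression for $\psi_{\gamma\xi}$ shows that the arcs with a common $\gamma$ are pairwise disjoint. The second shows the same for the arcs with a common $\xi$. Hence these $k(k-1)R$ conflicts form a disjoint family, and Lemma 3 gives the first assertion.

The inequalities (4) now follow from Lemma 1(c), Lemma 1(d), and Theorem 3.

**Q.E.D.**

Let $\operatorname{cap}(n,\varepsilon)$ be the largest $K$ such that $E(n,k)\le\varepsilon n$ for all $k\le K$.

**Corollary 1** *As $\varepsilon\to0$ and $\varepsilon n\to\infty$, with $p$ fixed,*

$$\operatorname{cap}(n,\varepsilon)=(1+o(1))\,\frac{(1-2p)^2}{4p(1-p)}\,\varepsilon n.$$

*This capacity is attained asymptotically by three-layer networks of polynomial size that recall all uncorrupted patterns.*

**Proof.** If $k=O(\varepsilon n)$, then $R\to\infty$ in (4). The last statement is Theorem 3.

**Q.E.D.**

At somewhat higher loads, error correction can break down almost completely. Part (b) of the next theorem shows that this does not depend on a continuum of gray values or on property (1).

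**Theorem 5** *Fix $0<\delta<1$ and let $H=\lceil2/\delta\rceil$.*

**(a)** *There are $H^2n$ patterns in $(0,1)^n$ such that $\operatorname{err}(F,X)\ge(1-\delta)2pn$ for every morphological network $F$.*

**(b)** *For all large $n$, there are an integer $Q\le(\ln n)^{7/\delta}$ and at most $n^{1+\delta}$ patterns with values in $\{1/Q,\dots,(Q-1)/Q\}$ such that $\operatorname{err}(F,X)\ge(1-\delta)2pn$ for every increasing operator $F$.*

**Proof.** In each part we find, for every pixel, at least $(1-1/H)^2k\ge(1-\delta)k$ disjoint conflicts of rank $1$. Lemma 3 then applies.

(a) Index the patterns by $(u,\ell)\in[Hn]\times[H]$. Give pixel $j$ the value $2ju-\ell j^2$, and map all values into $(0,1)$ by one increasing affine function.

The difference between the patterns $(u+i,\ell+1)$ and $(u,\ell)$ is a positive multiple of $i^2-(j-i)^2$. It has a unique, positive maximum at $j=i$. For each $i$, this gives $(Hn-i)(H-1)$ disjoint conflicts of rank $1$.

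(b) Put

$$\nu=\Big\lfloor\frac{\delta\ln n}{2\ln\ln n}\Big\rfloor,\qquad s=\big\lceil(n\nu)^{1/(\nu-2)}\big\rceil,\qquad Q=2H\nu^2s^2.$$

The vectors in $[s]^\nu$ have at most $\nu s^2$ different squared norms. Hence there are distinct $\mathbf b_1,\dots,\mathbf b_n\in[s]^\nu$ with a common squared norm $D$. For $i\ne j$ we have $\langle\mathbf b_i,\mathbf b_j\rangle\le D-1$.

For $\mathbf u\in[H\nu s]^\nu$ and $\ell\in[H]$, define

$$x_j^{\mathbf u,\ell}=\big(\langle\mathbf b_j,\mathbf u\rangle+\ell(D-1)\big)/Q\in(0,1).$$

The difference between the patterns $(\mathbf u,\ell)$ and $(\mathbf u-\mathbf b_i,\ell+1)$ is $1/Q$ at pixel $i$ and is nonpositive elsewhere. This is a simple conflict. The second pattern exists whenever $\ell<H$ and all entries of $\mathbf u$ exceed $s$. These conditions hold for a fraction $(1-1/H)(1-1/(H\nu))^\nu\ge(1-1/H)^2$ of the patterns.

Finally, $s=(\ln n)^{2/\delta+o(1)}$, which gives the bound on $Q$. Moreover, $s^\nu=n^{1+o(1)}$ and $(H\nu)^\nu\le n^{\delta/2}$. Thus $k=H(H\nu s)^\nu\le n^{1+\delta}$ for large $n$.

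**Q.E.D.**

Any two patterns in part (a) differ in at least $n-1$ pixels. The rule of Lemma 2 recalls them perfectly except with exponentially small probability.

## 7 Binary Patterns

We identify a binary pattern with its set of black pixels, that is, the pixels of value $1$. Every increasing Boolean function is constant or is a maximum of minima of its variables. Thresholding a real-valued output at $1/2$ creates no new errors. For binary patterns, morphological networks and increasing operators therefore attain the same minimum error.

### 7.1 The breakdown of error correction

**Theorem 6** *Fix $0<\delta<1$. There are constants $C,c>0$ such that the following holds for all large $n$. There is a set of at most $n^{C\ln\ln n}$ binary patterns, with pairwise Hamming distances at least $cn$, such that every increasing operator satisfies*

$$\operatorname{err}(F,X)\ge(1-\delta)\,pn.$$

**Proof.** Put

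$$H=\lceil3/\delta\rceil,\quad s=\lceil8H^2\ln n\rceil,\quad \nu=2H^2s,\quad B=\lfloor n/H^2\rfloor,\quad n'=n-HB.$$

By Hoeffding's inequality, two random vectors in $\{-1,1\}^\nu$ have an inner product exceeding $s$ in absolute value with probability at most $2e^{-s^2/(2\nu)}\le2n^{-2}$. Hence there are $\mathbf b_1,\dots,\mathbf b_{n'}\in\{-1,1\}^\nu$ with $|\langle\mathbf b_i,\mathbf b_j\rangle|\le s$ for all $i\ne j$.

Index the patterns by $\mathbf u\in(\mathbb Z/2\nu\mathbb Z)^\nu$ and $\ell\in\{0,\dots,H-1\}$. Their number is $k=H(2\nu)^\nu=n^{O(\ln\ln n)}$. Let $\|a\|$ denote the distance from an integer $a$ to $2\nu\mathbb Z$. For $j\le n'$, set

$$x_j^{\mathbf u,\ell}=1\iff\|\langle\mathbf b_j,\mathbf u\rangle\|\le\nu/2+\ell s.$$

The remaining pixels serve to separate the patterns. Divide them into blocks $0,\dots,H-1$ of length $B$. A Hamming ball of radius $B/3$ contains at most a fraction $e^{-B/18}$ of $\{0,1\}^B$. For large $n$, a greedy choice therefore yields words $\mathbf w(\mathbf u)$ at distance at least $B/3$ from one another and from the all-black word.

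In pattern $(\mathbf u,\ell)$, block $\ell$ contains $\mathbf w(\mathbf u)$, the earlier blocks are black, and the later blocks are white. Any two patterns then differ in at least $B/3$ pixels.

Fix $i\le n'$. Suppose that $\ell\le H-2$ and $\|\langle\mathbf b_i,\mathbf u\rangle\|\le\nu/2-Hs$, and compare $(\mathbf u,\ell)$ with $(\mathbf u+\mathbf b_i,\ell+1)$. Every black pixel $j\ne i$ of the first pattern is black in the second. For $j\le n'$ this is the triangle inequality, and for the blocks it holds by construction. Pixel $i$ is black in the first pattern. It is white in the second, because

$$\|\langle\mathbf b_i,\mathbf u+\mathbf b_i\rangle\|=\nu-\|\langle\mathbf b_i,\mathbf u\rangle\|\ge\nu/2+Hs>\nu/2+(\ell+1)s.$$

We have thus obtained a simple conflict, and these conflicts are disjoint.

For uniform $\mathbf u$, the residue $\langle\mathbf b_i,\mathbf u\rangle$ is uniform modulo $2\nu$. Hence there are at least $\frac k2(1-1/H)^2$ such conflicts for each $i\le n'$. Lemma 3 gives

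$$\operatorname{err}(F,X)\ge pn'(1-1/H)^2\ge pn(1-1/H)^3\ge(1-\delta)pn.$$

**Q.E.D.**

Once again, the rule of Lemma 2 recalls these patterns perfectly except with exponentially small probability. We show next that the factor $\ln\ln n$ in the exponent cannot be replaced by a constant.

The remaining proofs share some notation. Let $g^{\gamma\xi}(\mathbf v)$ equal $1$ if more than half of the pixels in $\mathbf x^\gamma\setminus\mathbf x^\xi$ are black in $\mathbf v$, and $0$ otherwise. This function is increasing. With $r=|\mathbf x^\gamma\setminus\mathbf x^\xi|$, Lemma 1(c) gives

$$\Pr\big(g^{\gamma\xi}(\tilde{\mathbf x}^\gamma)=0\big)\le\lambda^r,\qquad\Pr\big(g^{\gamma\xi}(\tilde{\mathbf x}^\xi)=1\big)\le\lambda^r.\tag{5}$$

Given an integer $d\ge1$, write $\gamma\preceq\xi$ if $|\mathbf x^\gamma\setminus\mathbf x^\xi|\le d$. Let $G_i$ be the bipartite graph that joins $\gamma$ to $\xi$ when $x_i^\gamma=1$, $x_i^\xi=0$, and $\gamma\preceq\xi$. We call the two sides of $G_i$ black and white. Empty maxima are $0$ and empty minima are $1$.

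**Theorem 7** *For every positive integer $a$ there is $\eta=\eta(a,p)>0$ such that the following holds for all large $n$. For any $k\le n^a$ binary patterns, some morphological network satisfies $\operatorname{err}(F,X)\le(1-\eta)pn$.*

**Proof.** If the fraction of black entries in $X$ is less than $p/2$, the constant white output has error less than $pn/2$. We may therefore assume that this fraction is at least $p/2$.

Put $d=\lceil(a+1)\ln n/\ln(1/\lambda)\rceil$ and $K=\lceil1/p\rceil$. For a set $A$ of black vertices of $G_i$, let $\Gamma_i(A)$ be its neighborhood. Choose $A_i$ to maximize $|A|-K|\Gamma_i(A)|$, and call the maximum $\Delta_i\ge0$. Put $\Delta=\frac1{nk}\sum_i\Delta_i$.

*The network.* Define

$$h_\gamma=\bigwedge_{\xi:\ \gamma\not\preceq\xi}g^{\gamma\xi},\qquad F(\mathbf v)_i=v_i\vee\bigvee_{\gamma\in A_i}h_\gamma(\mathbf v).$$

Consider the input $\tilde{\mathbf x}^\zeta$. By (5), except with probability at most $2k\lambda^d\le2/n$, we have $h_\zeta=1$ and $h_\gamma=0$ for all $\gamma\not\preceq\zeta$.

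The error probability at pixel $i$ is therefore at most $2/n$ if $\zeta\in A_i$, and at most $p+2/n$ if $\zeta\notin A_i\cup\Gamma_i(A_i)$. Since $p|A_i|-|\Gamma_i(A_i)|\ge p\Delta_i$, it follows that

$$\operatorname{err}(F,X)\le(1-\Delta)pn+2.\tag{6}$$

It remains to bound $\Delta$ from below.

*A random walk.* By the deficiency form of Hall's theorem, all but $\Delta_i$ black vertices of $G_i$ can be assigned to neighbors so that no neighbor is used more than $K$ times. Extend this assignment by the identity to a map $\tau_i:[k]\to[k]$. This map is at most $(K+1)$-to-one.

Set

$$\ell=\lceil8a/p\rceil,\qquad J=\big\lceil\exp\big(8(1+\ln(K+1))/p\big)\big\rceil,\qquad T=J\ell.$$

These numbers do not depend on $n$. Choose $\gamma_0\in[k]$ and $i_1,\dots,i_T\in[n]$ uniformly and independently. Let $\gamma_t=\tau_{i_t}(\gamma_{t-1})$ and $\mathbf z_t=\mathbf x^{\gamma_t}$. Each step loses at most $d$ black pixels, and $\Pr(\gamma_t=\gamma)\le(K+1)^t/k$ for every $\gamma$.

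Divide the steps into $J$ consecutive intervals $(\sigma,\sigma+\ell]$. Call a step $t$ of such an interval *visible* if $i_t\in\mathbf z_\sigma\setminus\mathbf z_{\sigma+\ell}$.

*Few steps are visible.* Given $\gamma_\sigma$, the set $\mathbf z_\sigma\setminus\mathbf z_{\sigma+\ell}$ is one of at most $k$ sets of size at most $\ell d$. The indices $i_t$ of the interval are independent of $\gamma_\sigma$. Hence the probability that more than $a$ steps of the interval are visible is at most $k2^\ell(\ell d/n)^{a+1}=o(1)$. The expected fraction of visible steps is thus at most $p/8+o(1)$.

*Many steps are visible unless $\Delta$ is large.* Put $Z_t=\mathbf z_{\sigma+\ell}\setminus\mathbf z_t$. Then

$$\Pr(t\text{ is visible})\ge\Pr(i_t\in\mathbf z_\sigma)-\Pr(i_t\in\mathbf z_t)-\Pr(i_t\in Z_t).\tag{7}$$

The first probability on the right is at least $p/2-Td/n$. The second event requires $\gamma_{t-1}$ to be an unassigned black vertex of $G_{i_t}$, so its probability is at most $(K+1)^T\Delta$.

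We bound the third probability on average over $t$. The inequality $|Z_t|\le|\mathbf z_{\sigma+\ell}|-|\mathbf z_\sigma|+2\ell d$ telescopes over the intervals, giving

$$\frac1T\sum_t\frac{\mathbb E|Z_t|}n\le\frac1J+o(1).\tag{8}$$

Let $\mathsf H$ and $\mathsf I$ denote entropy and mutual information, in natural units. The set $Z_t$ is determined by $\gamma_t$ and the later indices. Since each $\tau_i$ is at most $(K+1)$-to-one,

$$\mathsf I(i_t;Z_t)\le\mathsf I(i_t;\gamma_t)\le\mathsf H(\gamma_t)-\mathsf H(\gamma_{t-1})+\ln(K+1).$$

As $\gamma_0$ is uniform, the average of these bounds over $t$ is at most $\ln(K+1)$.

We now use the variational inequality $\mathbb E_Pf\le D_{\mathrm{KL}}(P\|P')+\ln\mathbb E_{P'}e^f$. Take $P$ to be the law of $(i_t,Z_t)$, take $P'$ to be the product of its marginals, and take $f=\ln J\cdot\mathbf 1[i_t\in Z_t]$. We obtain

$$\ln J\cdot\Pr(i_t\in Z_t)\le\mathsf I(i_t;Z_t)+J\,\mathbb E|Z_t|/n.$$

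By (8) and the choice of $J$, the average of $\Pr(i_t\in Z_t)$ is at most $p/8+o(1)$.

Averaging (7) over $t$ now gives $(K+1)^T\Delta\ge p/4-o(1)$. By (6), the theorem holds with $\eta=\frac p8(K+1)^{-T}$.

**Q.E.D.**

### 7.2 Removing almost all of the noise

A matching in a graph is *induced* if no other edge joins two of its vertices. Consider bipartite graphs with $k$ vertices on each side whose edges can be partitioned into $t$ induced matchings, possibly empty. Let $\rho(k,t)$ be the largest number of edges of such a graph, divided by $kt$.

Let $\beta(n,k)$ be the maximum of $\min_F\operatorname{err}(F,X)/n$ over all binary $n\times k$ matrices $X$, where $F$ ranges over morphological networks. The two quantities determine each other up to a small change of parameters.

**Theorem 8** *For all $n\ge2$, $k\ge1$, and integers $d\ge1$,*

$$\beta(n,2k)\ge p\,\rho(k,n),\tag{9}$$

$$\beta(n,k)\le2\rho\big(k,\lceil n/(2d)\rceil\big)+\frac{2k}n\max_{r>d}r\lambda^r.\tag{10}$$

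**Proof.** For (9), take an extremal graph with induced matchings $M_1,\dots,M_n$, and introduce one pattern for each vertex. In the pattern of a left vertex, pixel $i$ is black exactly when $M_i$ covers the vertex. In the pattern of a right vertex, pixel $i$ is white exactly when $M_i$ covers the vertex.

If $(\gamma,\xi)$ is an edge of $M_i$, then $M_i$ is the only matching that covers both endpoints. Thus $\mathbf x^\gamma\setminus\mathbf x^\xi=\{i\}$. The edges yield $kn\rho(k,n)$ disjoint simple conflicts among $2k$ patterns, and Lemma 3 gives (9).

For (10), let $X$ be arbitrary. By König's theorem, $G_i$ has a matching $M_i$ and a vertex cover $C_i$ of the same size. Define

$$F(\mathbf v)_i=\bigvee_{\gamma\notin C_i:\ x_i^\gamma=1}\ \ \bigwedge_{\xi\notin C_i:\ x_i^\xi=0}g^{\gamma\xi}(\mathbf v).$$

Every pair occurring here satisfies $\gamma\not\preceq\xi$. A pattern outside $C_i$ is recalled correctly at pixel $i$ unless one of the tests involving that pattern fails.

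A pair with $r=|\mathbf x^\gamma\setminus\mathbf x^\xi|>d$ occurs for at most $r$ pixels. By (5), it contributes at most $2r\lambda^r$ expected errors in total. Hence

$$\frac{\operatorname{err}(F,X)}n\le\frac1{nk}\sum_i|M_i|+\frac{2k}n\max_{r>d}r\lambda^r.\tag{11}$$

Choose a uniformly random set $S$ of $t=\lceil n/(2d)\rceil$ pixels. Keep an edge $(\gamma,\xi)$ of $M_i$ if $(\mathbf x^\gamma\setminus\mathbf x^\xi)\cap S=\{i\}$. Since $t-1\le(n-1)/(2d)$, each edge is kept with probability at least

$$\frac tn\Big(1-(d-1)\frac{t-1}{n-1}\Big)\ge\frac t{2n}.$$

Regard the kept edges as a bipartite graph between two copies of $[k]$. They form $t$ edge-disjoint matchings, indexed by $S$.

These matchings are induced. Indeed, suppose that both endpoints of a kept edge $(\gamma,\xi)$ are covered by the matching with index $i$. Then $i\in(\mathbf x^\gamma\setminus\mathbf x^\xi)\cap S$, so the edge belongs to that matching.

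It follows that $kt\,\rho(k,t)\ge\frac t{2n}\sum_i|M_i|$. Substituting this into (11) proves (10).

**Q.E.D.**

We use two published results to draw consequences.

- *Ruzsa and Szemerédi* [13]: a graph on at most $V$ vertices whose edges can be partitioned into at most $V$ induced matchings has $o(V^2)$ edges.
- *Alon, Moitra, and Sudakov* [2]: for every $\delta>0$, there are arbitrarily large graphs on $k$ vertices with $(1-o(1))\binom k2$ edges that can be partitioned into at most $k^{1+\delta}$ induced matchings.

**Corollary 2**

**(a)** *If $k=O(n)$, then $\beta(n,k)\to0$ as $n\to\infty$.*

**(b)** *For every $0<\delta<1$ there are arbitrarily large $k$ such that $n\beta(n,2k)\ge(1-\delta)pk$ for all $n\ge k^{1+\delta}$.*

**(c)** *The following two statements are equivalent:*

1. *For every $a$, $\max_{k\le n^a}\beta(n,k)\to0$ as $n\to\infty$.*
2. *For every $a$, $\max_{k\le t^a}\rho(k,t)\to0$ as $t\to\infty$.*

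**Proof.** For (a), fix $d$. A graph counted by $\rho(k,\lceil n/(2d)\rceil)$ has $o(n^2)$ edges by [13], and it has at most $k^2$ edges. It therefore has $o(nk)$ edges, so the first term in (10) tends to $0$. Now let $d\to\infty$.

For (b), pass to the bipartite double cover of the graph from [2]. This doubles the number of edges and preserves induced matchings. Thus $\rho(k,n)\ge(1-\delta)k/n$, and (9) applies.

For (c), inequality (9) shows that statement 1 implies statement 2. For the converse, use (10) with $d$ a sufficiently large multiple of $\ln n$. The last term tends to $0$, and $k\le\lceil n/(2d)\rceil^{a+1}$ for large $n$.

**Q.E.D.**

By part (b), the linear dependence on $k$ in Theorem 3 is unavoidable even for binary patterns, where no error can be small in magnitude. Statement 2 in part (c) says that a graph on $N$ vertices cannot be decomposed into $N^{\Omega(1)}$ induced matchings of linear size. This question lies in the gap discussed in [7] and is, to our knowledge, open.

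## 8 Concluding Remarks

The unlimited capacity of morphological memories is compatible with the correction of mixed noise, at a definite price. Under independent noise of level $p<1/2$, pairwise kernels store arbitrary real-valued patterns at a cost of about $c_p$ wrong pixels per pattern. As $n/k\to\infty$, no morphological network has a smaller cost in the worst case. At polynomial size, and with perfect recall of uncorrupted patterns, three layers achieve this bound and two layers do not.

The lower bounds concern worst-case pattern sets. They do not exclude larger capacities for random or specially designed patterns. Theorems 5(b) and 6 apply to every increasing recall operator, including increasing fuzzy memories and networks with nonnegative weights and nondecreasing activation functions. Any memory that approaches the performance of Lemma 2 on all pattern sets must therefore contain an operation that is not increasing.

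We have not determined the exact value of $E(n,k)$ when $k$ is proportional to $n$. For binary patterns, Theorems 6 and 7 locate the breakdown of error correction between $n^{\omega(1)}$ and $n^{O(\log\log n)}$ patterns, but the capacity at vanishing error rate remains undetermined. By Corollary 2(c), deciding whether it is superpolynomial is equivalent to settling the problem on induced matchings. The networks of Theorems 7 and 8, unlike those of Section 5, are not claimed to have polynomial size or to recall every uncorrupted pattern.

## References

[1] M. Ali and P. Sussner. Adaptive median and Wiener filters as reference functions for morphological associative memories in complete inf-semilattices. In *Proceedings of the IV Brazilian Congress on Fuzzy Systems*, 2016.

[2] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society*, 15:1575–1596, 2013.

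[3] S. Assadi, M. Jiang, and M. Xiang. Semi-streaming matching in a single pass I: A new framework for lower bounds via blueprints. arXiv:2607.14644, 2026.

[4] F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

[5] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, New York, 2001.

[6] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *Proceedings of the 34th ACM Symposium on Theory of Computing*, pages 474–483, 2002.

[7] J. Fox, H. Huang, and B. Sudakov. On graphs decomposable into induced matchings of linear sizes. *Bulletin of the London Mathematical Society*, 49:45–57, 2017.

[8] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, pages 468–485, 2012.

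[9] R.J. McEliece, E.C. Posner, E.R. Rodemich, and S.S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, 33:461–482, 1987.

[10] G.X. Ritter, D. Chyzhyk, G. Urcid, and M. Graña. A novel lattice associative memory based on dendritic computing. In *Hybrid Artificial Intelligent Systems*, Springer, 2012.

[11] G.X. Ritter, P. Sussner, and J.L. Diaz de Leon. Morphological associative memories. *IEEE Transactions on Neural Networks*, 9(2):281–293, 1998.

[12] G.X. Ritter, G. Urcid, and L. Iancu. Reconstruction of patterns from noisy inputs using morphological associative memories. *Journal of Mathematical Imaging and Vision*, 19:95–111, 2003.

[13] I.Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics*, volume 18 of *Colloquia Mathematica Societatis János Bolyai*, pages 939–945, 1978.

[14] A.S. dos Santos and M.E. Valle. Max-C and min-D projection autoassociative fuzzy morphological memories: Theory and an application for face recognition. arXiv:1902.04144, 2019.

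[15] H. Sossa, R. Barrón, and R.A. Vázquez. New associative memories to recall real-valued patterns. In *Progress in Pattern Recognition, Image Analysis and Applications*, Springer, 2004.

[16] P. Sussner. Observations on morphological associative memories and the kernel method. *Neurocomputing*, 31:167–183, 2000.

[17] P. Sussner. Associative morphological memories based on variations of the kernel and dual kernel methods. *Neural Networks*, 16:625–632, 2003.

[18] P. Sussner and M.E. Valle. Gray-scale morphological associative memories. *IEEE Transactions on Neural Networks*, 17(3):559–570, 2006.

[19] G. Urcid and G.X. Ritter. Noise masking for pattern recall using a single lattice matrix associative memory. In *Computational Intelligence Based on Lattice Theory*, Springer, 2007.

[20] Y. Yoshida. Testing monotonicity of real-valued functions on DAGs. arXiv:2602.15341, 2026.
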